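# Existence and Uniqueness of Self-Dual Convex Functions under Nonsymmetric Duality in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every order reversing isomorphism of the closed proper convex functions on $R^n$ has the form $Tf(x)=\tau f^*(Ex+c)+w^Tx+\beta$, with $\tau>0$ and $E$ invertible. Programs with a skew-symmetric convex-concave kernel give fixed points of one such map, which is an involution. For arbitrary $T$ on $R^n$, we obtain necessary and sufficient conditions for the existence of a fixed point, for the existence of a real-valued one, and for uniqueness. Existence is decided by the positive eigenvalues of a matrix of order $n+2$ and one sign condition. Uniqueness also involves an arithmetic condition. The polarity equation in $R^n$, and the case of self-adjoint $E$ in Hilbert space, are settled as special cases.

*2020 Mathematics Subject Classification.* Primary 49N15, 90C46; Secondary 52A41, 47H10, 15A63

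*Keywords.* Self duality; symmetric duality; Legendre-Fenchel transform; fixed points; polarity

## 1. Introduction

A duality is called symmetric when applying it twice returns the original program. Dantzig et al. [5] constructed symmetric dual nonlinear programs from a convex-concave kernel. Dorn [6] studied quadratic programs that coincide with their duals, and Mond and Cottle [14] obtained nonlinear ones from skew-symmetric kernels. Mond and Schechter [15] added support functions to the symmetric pair. Gulati and Verma [9] treated higher-order pairs, again deriving self duality from skew symmetry. They also remark that most nonlinear dual formulations are not symmetric. This suggests asking which dualities, symmetric or not, admit self-dual programs.

For convex programs the question has a precise form. Let $k$ be a convex-concave kernel, let $C,D$ be compact convex sets, and put
$$\Phi(x,z)=\sup_{y\ge 0}\{k(x,y)+s(x|C)-s(y|D)+z^Ty\}\quad (x\ge0),$$
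with $\Phi=+\infty$ otherwise. The minimax problems underlying the first-order models in [9, 15] are $\inf_x\Phi(x,0)$ and $\sup_y-\Phi^*(0,y)$. If $k$ is skew-symmetric and $C=D$, biconjugation in $y$ gives $\Phi(x,z)=\Phi^*(z,x)$. Allowing general affine changes of variables and of objective in place of this interchange, we arrive at
$$f(x)=Tf(x):=\tau f^*(Ex+c)+w^Tx+\beta,\qquad x\in R^n, \tag{1.1}$$
where $\tau>0$, $E$ is invertible, $c,w\in R^n$ and $\beta\in R$. Artstein-Avidan and Milman [1] proved that these maps $T$ are exactly the bijections of the closed proper convex functions which, together with their inverses, reverse order.

Iusem et al. [12] studied (1.1) in Hilbert space and showed that it may have no solution, one solution or many. For positive definite $E$ they found a quadratic solution, and proved uniqueness under further assumptions on the parameters or on $f$. The general classification was left open. Reem and Reich [17] studied the analogous equation for convex sets, and proved existence and uniqueness in the positive definite case.

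In this paper, we settle existence and uniqueness for (1.1) in $R^n$, for all values of the parameters.

* Theorem 4.1 identifies the only obstruction to existence. In particular, a solution exists whenever $\tau\ne1$ or $c-w$ lies in the range of $E-E^T$.
* Theorem 4.3 determines when there is a real-valued solution.
* Theorem 5.1 determines when there is exactly one solution.

Quadratic functions do not suffice here, even when restricted to affine subspaces (Section 6). Our main tool is a converse of weak duality, Theorem 3.2, which describes the sets that lie in the epigraph of some solution. For symmetric dualities, extension results of this type are due to Barker and Foran [3], Krauss [13], Svaiter [20] and Ghoussoub [7]; see also [2]. Their arguments use symmetry. We instead apply a fixed point theorem in the convex structure given by Moreau envelopes [16], which also underlies the proximal average [4]. The linear algebra uses the standard notions of cosquare [11] and invariant neutral subspace [8].

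## 2. Preliminaries

Let $n\ge1$, and let $\Gamma$ be the set of closed proper convex functions on $R^n$. A solution $f\in\Gamma$ of (1.1) is called *self-dual*. Put
$$M=\begin{pmatrix}-\beta&-w^T&1\\-\tau c&-\tau E&0\\ \tau&0&0\end{pmatrix},\qquad A=M^{-1}M^T,\qquad A_0=E^{-1}E^T,$$
and define the nondegenerate forms $[\xi,\eta]=\eta^TM\xi$ on $R^{n+2}$ and $B(x,y)=y^TEx$ on $R^n$. For $\xi=(s,x,t)$ write $\ell(\xi)=s$, and let $e=(0,0,1)$. Direct calculation gives
$$[A\xi,\eta]=[\eta,\xi],\qquad [A\xi,A\eta]=[\xi,\eta], \tag{2.1}$$
$$[e,\xi]=\ell(\xi),\quad [\xi,e]=\tau\ell(\xi),\quad Ae=\tau e,\quad \ell(A\xi)=\ell(\xi)/\tau. \tag{2.2}$$
The pair $(B,A_0)$ also satisfies (2.1). Moreover, $A$ induces $A_0$ on $\ker\ell/Re$, so the eigenvalues of $A$ are $\tau$, $1/\tau$ and those of $A_0$.

We regard epigraphs as subsets of $H=\{\xi:\ell(\xi)=1\}$. The map $\sigma=\tau A$ preserves $H$. For $X\subset H$ let
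$$X^\sharp=\{\xi\in H:[\xi,\eta]\ge0\text{ for all }\eta\in X\}.$$

**Lemma 2.1.** *For $f\in\Gamma$, we have $\operatorname{epi}Tf=(\operatorname{epi}f)^\sharp$ and $\operatorname{epi}T^2f=\sigma(\operatorname{epi}f)$.*

**Proof.** The first identity is the definition of $T$. Since $f^{**}=f$, a point $\eta\in H$ belongs to $\operatorname{epi}f$ exactly when $[\xi,\eta]\ge0$ for all $\xi\in\operatorname{epi}Tf$. By (2.1), this means $\sigma\eta\in(\operatorname{epi}Tf)^\sharp$. □

Thus $T$ is symmetric exactly when $\tau=1$, $E=E^T$ and $c=w$.

Let $G_\lambda$ denote the generalized eigenspace of $A$ for $\lambda$. By (2.1), $G_\lambda$ and $G_\mu$ are orthogonal, in both orders, unless $\lambda\mu=1$. Hence the pairing between $G_\lambda$ and $G_{1/\lambda}$ is nondegenerate. The same holds for $A_0$.

On $P=\bigoplus_{\lambda>0}G_\lambda$, let $N$ be the principal logarithm of $A$, and put
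$$Q(\xi,\eta)=[\exp(N/2)\xi,\eta],\qquad p_\xi(\theta)=Q(\exp(\theta N)\xi,\xi).$$
By (2.1), $Q$ is symmetric and nondegenerate, and $Q(N\xi,\eta)=-Q(\xi,N\eta)$. So $p_\xi$ is even, and
$$[A^k\xi,\eta]=Q(\exp((k-\tfrac12)N)\xi,\eta),\qquad [A^k\xi,\xi]=p_\xi(k-\tfrac12). \tag{2.3}$$
If $\tau=1$, then $Ne=0$, $\ell\circ N=0$, $G_1\cap H\neq\emptyset$, and
$$p_{\xi+\lambda e}=p_\xi+2\lambda\qquad(\xi\in P\cap H). \tag{2.4}$$

**Lemma 2.2.** *Let $Q$ be a nondegenerate symmetric form on a nonzero finite-dimensional space, and let $N$ be nilpotent and skew with respect to $Q$. Let $r\ge0$ be the largest integer with $N^r\ne0$, and put $q_j(\xi)=Q(N^j\xi,\xi)$, so that $p_\xi(\theta)=\sum_{j\text{ even}}q_j(\xi)\theta^j/j!$.*

*(i) If $r$ is odd, then $q_{r-1}$ takes both signs.*

*(ii) If $r$ is even, then $q_r\not\equiv0$. If also $q_r$ is semidefinite, then $q_r(\xi)=0$ implies $N^r\xi=0$.*

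*(iii) If $r\ge2$, then $q_r(Nu)=0$ and $q_{r-2}(Nu)=-q_r(u)$ for all $u$.*

**Proof.** For (i), choose $u,u'$ with $Q(N^ru,u')=1$. Then $q_{r-1}(u'+\lambda Nu)=q_{r-1}(u')+2\lambda$. For (ii), the form $Q(N^r\cdot,\cdot)$ is symmetric with kernel $\ker N^r$. Part (iii) follows from skewness. □

**Definition 2.3.** *The duality $T$ is centred if $c-w$ lies in the range of $E-\tau E^T$.*

The substitution $f(a+z)=g(z)+u^Tz+\gamma$ turns (1.1) into an equation for $g$ with the same $\tau,E$ and with
$$c'=c+Ea-u,\qquad w'=w+\tau E^Ta-u.$$
The constant $\gamma$ can be chosen to make $\beta'=0$. For centred $T$ we may therefore assume $c=w=0$ and $\beta=0$. The equation becomes
$$f(x)=\tau\sup_y\{B(x,y)-f(y)\}. \tag{2.5}$$
In this case $A(s,x,t)=(s/\tau,A_0x,\tau t)$, and
$$[A^k(1,x,t),(1,y,t')]=\tau^kt+\tau^{1-k}t'-\tau B(A_0^kx,y). \tag{2.6}$$
If $\tau=1$ and $A$ fixes a point $(1,x,t)$, then $c-w+(E-E^T)x=0$, so $T$ is centred.

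**Definition 2.4.** *A subspace $W\subset R^n$ is neutral if $A_0W=W$ and $B$ vanishes on $W\times W$. A neutral subspace is elliptic if the integer powers of $A_0$ are bounded on $V_W=W^\perp/W$.*

Here $\perp$ refers to $B$. The left and right complements of an invariant subspace agree by (2.1), and $B$ induces a nondegenerate form on $V_W$.

**Lemma 2.5.** *Every maximal neutral subspace is elliptic. If $W$ is elliptic, there are an inner product on $V_W$ and an orthogonal map $U_W$ such that, on $V_W$,*
$$B(x,y)=(U_Wx|y),\qquad A_0=U_W^{-2}.$$
*The function $f_W$, equal to $\frac{\sqrt\tau}{2}\|x+W\|^2$ on $W^\perp$ and to $+\infty$ elsewhere, solves (2.5).*

**Proof.** If $W$ is maximal, then $V_W$ has no nonzero neutral subspace. For each invariant $Y\subset V_W$ we get $Y\cap Y^\perp=0$, so $Y$ has an invariant complement. Thus $A_0$ is semisimple on $V_W$. Its spectral subspaces for $|\lambda|<1$ and for $|\lambda|>1$ are neutral, hence zero. So $W$ is elliptic.

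If $W$ is elliptic, choose an $A_0$-invariant inner product on $V_W$ and write $B(x,y)=(Fx|y)$. By (2.1), $F^*=FA_0$ and $F$ commutes with $A_0$. Hence $F$ is normal. Take $U_W=|F|^{-1}F$ and the new inner product $(|F|x\,|\,y)$.

Finally, insert $f_W$ in the right side of (2.5). For $x\notin W^\perp$, the supremum over $y\in W$ is infinite. For $x\in W^\perp$, the result is $\frac{\sqrt\tau}{2}\|U_W(x+W)\|^2=f_W(x)$. □

## 3. Weak and Converse Duality

Call a set $X\subset H$ *admissible* if
$$[A^k\xi,\eta]\ge0\qquad\text{for all }\xi,\eta\in X,\ k\in\mathbb Z. \tag{3.1}$$
A point $\xi$ is admissible if $\{\xi\}$ is.

**Theorem 3.1.** *(Weak Duality). The epigraph of a self-dual function is admissible.*

**Proof.** By Lemma 2.1, $X=\operatorname{epi}f$ satisfies $X=X^\sharp=\sigma X$. Also, $A^k$ is a positive multiple of $\sigma^k$. □

For the converse, let $\hat f(x)=\min_y\{f(y)+\frac12|x-y|^2\}$. We use two known facts.

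(F1) The map $f\mapsto\hat f$ is a bijection from $\Gamma$ onto the set of real-valued $\varphi$ such that $\varphi$ and $\frac12|\cdot|^2-\varphi$ are convex [16]. It preserves order in both directions, since $(\hat f)^*=f^*+\frac12|\cdot|^2$.

(F2) In $\Gamma$, epi-convergence $f_j\to f$ is equivalent to locally uniform convergence $\hat f_j\to\hat f$, and also to epi-convergence $f_j^*\to f^*$ [19, Theorems 7.37 and 11.34].

**Theorem 3.2.** *(Converse Duality). Every nonempty admissible set is contained in the epigraph of a self-dual function.*

**Proof.** Let $X$ be such a set and put $O=\bigcup_{k\in\mathbb Z}\sigma^kX$. By (2.1) and (3.1), $O\subset O^\sharp$. The set $O^\sharp$ is the epigraph of a supremum $g$ of affine functions, and $g\in\Gamma$ because $O$ and $O^\sharp$ are nonempty. Since $O^\sharp$ is $\sigma$-invariant, $T^2g=g$.

Put $h=Tg$. Then $\operatorname{epi}h=O^{\sharp\sharp}\subset O^\sharp$, so $g\le h$. For $\eta\in O$ and $\xi\in O^\sharp$, we have $[\eta,\xi]=[\xi,A^{-1}\eta]\ge0$. Hence $X\subset\operatorname{epi}h$.

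The map $T$ reverses order and interchanges $g$ and $h$. It therefore maps
$$\mathcal I=\{f\in\Gamma:g\le f\le h\}$$
into itself. By (F1), the envelopes of the members of $\mathcal I$ form the set
$$\{\varphi:\ \hat g\le\varphi\le\hat h,\ \ \varphi\text{ and }\tfrac12|\cdot|^2-\varphi\text{ are convex}\}.$$
This set is nonempty, convex and closed under locally uniform convergence. It is compact, because a locally uniformly bounded family of convex functions is locally equi-Lipschitz.

Invertible affine changes of variable, positive scaling and addition of an affine function preserve epi-convergence. So, by (F2), $T$ acts continuously on this set. The Schauder-Tychonoff theorem gives $f\in\mathcal I$ with $Tf=f$, and $X\subset\operatorname{epi}h\subset\operatorname{epi}f$. □

Write $\xi_x=(1,x,0)$. By (2.2),
$$[A^k(\xi_x+te),\xi_y+t'e]=[A^k\xi_x,\xi_y]+\tau^kt+\tau^{1-k}t'. \tag{3.2}$$
Applying the two theorems to single points gives the following.

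**Corollary 3.3.** *The union of the epigraphs of all self-dual functions is the set of admissible points, that is, the epigraph of*
$$m(x)=\sup_{k\in\mathbb Z}\frac{-[A^k\xi_x,\xi_x]}{\tau^k+\tau^{1-k}}.$$
*In particular, if the self-dual function is unique, then it equals $m$, and the admissible points together form an admissible set.*

## 4. Existence of Self-Dual Functions

When $G_1\ne0$, let $r$ be the largest integer with $(A-I)^rG_1\ne0$. On $G_1$ we have $(A-I)^r=N^r$ and $[(A-I)^r\xi,\xi]=q_r(\xi)$.

**Theorem 4.1.** *(Existence). Equation (1.1) has no solution if and only if both of the following hold:*

*(N1) $1$ is the only positive eigenvalue of $A$ (in particular, $\tau=1$);*

*(N2) $[(A-I)^r\xi,\xi]<0$ for every $\xi\in G_1\cap H$.*

We first isolate a step that is also needed for uniqueness.

**Lemma 4.2.** *Let $\tau=1$, and suppose that (N1) or (N2) fails. Then at least one of the following holds.*

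*(a) There is $\xi\in P\cap H$ with $p_\xi(\theta)\ge p_\xi(0)+1$ for all $|\theta|\ge\frac12$.*

*(b) There is $\xi\in G_1\cap H$ such that $p_\xi$ is a nonconstant polynomial with positive leading coefficient.*

*(c) There is $\xi\in G_1\cap H$ with $N^2\xi=0$.*

**Proof.** Suppose (N1) fails. Take $v\ne0$ with $Av=\mu v$, where $0<\mu\ne1$, and take $v'\in G_{1/\mu}$ with $Q(v,v')=1$. For $\zeta\in G_1\cap H$, the point $\xi=\zeta+\lambda(v+v')$ lies in $H$, and
$$p_\xi(\theta)=p_{\zeta}(\theta)+\lambda^2(\mu^\theta+\mu^{-\theta}).$$
Since $p_{\zeta}$ is a polynomial, (a) holds for large $\lambda$.

Now suppose (N2) fails. If $r\le1$, then (c) holds, so let $r\ge2$. A quadratic form that is positive somewhere on $G_1$ is positive somewhere on $G_1\cap H$, by perturbation and scaling. Thus (b) holds if $r$ is odd, by Lemma 2.2(i). It also holds if $r$ is even and $q_r$ takes a positive value.

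There remains the case where $r$ is even and $q_r\le0$. The failure of (N2) and Lemma 2.2(ii) give $\zeta\in G_1\cap H$ with $N^r\zeta=0$. For $r=2$ this is (c). For $r\ge4$, choose $u\in G_1$ with $q_r(u)<0$ and put $\xi=\zeta+\lambda Nu\in H$. Then $N^r\xi=0$ and
$$q_{r-2}(\xi)=-\lambda^2q_r(u)+O(\lambda).$$
So (b) holds for large $\lambda$. □

**Proof of Theorem 4.1.** By Corollary 3.3, a solution exists exactly when there is an admissible point.

If $\tau\ne1$, the form vanishes on $G_{1/\tau}\times G_{1/\tau}$, while $\ell=[e,\cdot]$ does not vanish on $G_{1/\tau}$. Every point of the nonempty set $G_{1/\tau}\cap H$ is therefore admissible.

If $\tau=1$ and (N1) or (N2) fails, Lemma 4.2 gives $\xi\in P\cap H$ with $p_\xi$ bounded below; in case (c) it is constant. By (2.3) and (2.4), $\xi+\lambda e$ is admissible for large $\lambda$.

Conversely, assume (N1) and (N2), and let $\xi\in H$. Write $\xi=\zeta+\xi'$, with $\zeta\in G_1$ and $\xi'$ in the complementary spectral subspace $P'$. Since $e\in G_1$, we have $\ell(\xi')=0$, so $\zeta\in H$. Also,
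$$a_k:=[A^k\xi,\xi]=p_{\zeta}(k-\tfrac12)+[A^k\xi',\xi'].$$
By (N2), the first term is negative for all large $k$.

No eigenvalue $\mu$ of $A$ on $P'$ lies in $[0,\infty)$. For each such $\mu$, choose $j\ge1$ with $\operatorname{Re}\mu^j\le0$. The polynomial $(z^j-\mu^j)(z^j-\bar\mu^j)$ has nonnegative coefficients and vanishes at $\mu$. Multiplying these polynomials, with multiplicities, we obtain a nonzero $\pi(z)=\sum_i\pi_iz^i$ with $\pi_i\ge0$ and $\pi(A)P'=0$. Hence
$$\sum_i\pi_ia_{k+i}=\sum_i\pi_i\,p_{\zeta}(k+i-\tfrac12)<0$$
for large $k$. So $\xi$ is not admissible. □

### 4.1. Real-Valued Solutions

Put $\bar\tau=\max(\tau,1/\tau)$ and $\Pi\xi=\ell(\xi)e$. Matrix norms below are Euclidean operator norms.

**Theorem 4.3.** *Equation (1.1) has a real-valued solution if and only if one of the following holds:*

*(i) $\tau\ne1$ and the spectral radius of $A_0$ is less than $\bar\tau$;*

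*(ii) $\tau=1$ and the integer powers of $A$ are bounded;*

*(iii) $\tau=1$ and $A^k/\|A^k\|\to\Pi$ as $|k|\to\infty$.*

**Proof.** By Theorems 3.1 and 3.2, such a solution exists exactly when some function $t:R^n\to R$ satisfies
$$[A^k\xi_x,\xi_y]+\tau^kt(x)+\tau^{1-k}t(y)\ge0\quad\text{for all }k,x,y. \tag{4.1}$$

Assume (4.1). Suppose that $\|A^k\|/\bar\tau^{|k|}\to\infty$ and $A^k/\|A^k\|\to\Lambda$ along a sequence. By (3.2) and (4.1), $[\Lambda\xi,\eta]\ge0$ on $H\times H$. A nonnegative function that is affine in each variable is constant. Since $\|\Lambda\|=1$, it follows that $\Lambda=\Pi$.

Let $\tau=1$. The spectrum of $A$ is closed under inversion, so its Jordan form shows that either (ii) holds or $\|A^k\|\to\infty$ as $|k|\to\infty$. The second alternative gives (iii).

Let $\tau\ne1$. A limit $\Lambda$ as above would commute with $A$, whereas $A\Pi=\tau\Pi$ and $\Pi A=\Pi/\tau$. Hence $\|A^k\|=O(\bar\tau^{|k|})$. Let $\Lambda'$ be any limit point of $\tau^{-k}A^k$ as $\tau^k\to\infty$. Then $[\Lambda'\xi_x,\xi_y]\ge-t(x)$, so the left side is independent of $y$. The part of $[A^k\xi_x,\xi_y]$ that is bilinear in $(x,y)$ is $-\tau B(A_0^kx,y)$. Therefore $\tau^{-k}A_0^k\to0$. As the spectrum of $A_0$ is closed under inversion, (i) follows.

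Conversely, under (ii) or (iii), the numbers $[A^k\xi_x,\xi_y]$ with $k\in\mathbb Z$ and $|x|,|y|\le\rho$ have a lower bound $-K(\rho)\le0$. Then $t(x)=K(|x|)$ satisfies (4.1).

Under (i), $E-\tau E^T$ is invertible, so we may use (2.6). There is $\varepsilon\in(0,\frac12)$ with $\|A_0^k\|=O(\bar\tau^{(1-2\varepsilon)|k|})$. For $t,t'\ge1$, the weighted arithmetic-geometric mean inequality gives
$$\tau^kt+\tau^{-k}t'\ge\bar\tau^{(1-2\varepsilon)|k|}(tt')^\varepsilon.$$
So $t(x)=K(1+|x|)^{1/\varepsilon}$ satisfies (4.1) for a large constant $K$. □

## 5. Uniqueness of Self-Dual Functions

**Theorem 5.1.** *(Uniqueness). Equation (1.1) has exactly one solution if and only if $\tau=1$, the vector $c-w$ lies in the range of $E-E^T$, and the following hold:*

*(U1) some neutral subspace $W$ contains all neutral subspaces;*

*(U2) $x^TEx>0$ for every nonzero $x\in\ker(E-E^T)$;*

*(U3) no product of eigenvalues of $U_W$, with repetitions allowed, equals $-1$.*

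*After reduction to (2.5), the solution is $f_W$.*

The proof applies to any choice of $U_W$ in Lemma 2.5. Condition (U3) is vacuous if $V_W=0$.

Condition (U1) forces all eigenvalues of $A_0$ to have modulus one. Indeed, the spectral subspaces for $|\lambda|<1$ and $|\lambda|>1$ are neutral, while $B$ is nondegenerate on their sum.

**Lemma 5.2.** *Let $\tau=1$. Assume (U2), and suppose that $A_0$ has no positive eigenvalue different from $1$. For every solution $f$ of (2.5), there is an elliptic subspace $L$ such that $\operatorname{dom}f\subset L^\perp$, $f$ is constant along $L$, and the induced function solves (2.5) on $V_L$.*

**Proof.** We have $f\circ A_0=f$ by Lemma 2.1, and $f(x)+f(y)\ge B(x,y)$. Let
$$K=\{v:f(y+\lambda v)\le f(y)\text{ for all }y\text{ and all }\lambda\ge0\}.$$
This closed convex cone is the recession cone of every nonempty sublevel set of $f$ [18, Theorem 8.7]. It is $A_0$-invariant. Put $L=K\cap(-K)$.

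Suppose $K\ne L$. Then $K/L$ is a nonzero closed pointed invariant cone. Brouwer's theorem, applied to a compact base, gives an eigenvector $v+L$ in this cone with positive eigenvalue. That eigenvalue must be $1$.

By (U2), $B$ is nondegenerate on $V_1=\ker(A_0-I)$. So $R^n=V_1\oplus V_1^\perp$, and $A_0-I$ is invertible on $V_1^\perp$. Write $v=v_1+v'$ accordingly. From $(A_0-I)v'\in L\cap V_1^\perp$ we get $v'\in L$. Thus $0\ne v_1\in K$, and for $y\in\operatorname{dom}f$,
$$B(y+\lambda v_1,y+\lambda v_1)\le2f(y+\lambda v_1)\le2f(y)\qquad(\lambda\ge0).$$
This contradicts (U2). Hence $K=L$.

The function $f$ is constant along $L$, so (2.5) gives $\operatorname{dom}f\subset L^\perp$. Since $\operatorname{dom}f+L=\operatorname{dom}f$, the subspace $L$ is neutral. The induced function $g$ on $V_L$ solves (2.5) and has bounded sublevel sets. Its conjugate is therefore bounded above near $0$, and by (2.5) so is $g$. Some sublevel set of $g$ is thus a bounded invariant neighbourhood of $0$. So $L$ is elliptic. □

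**Proof of Theorem 5.1.** *Sufficiency.* The function $f_W$ solves (2.5). Let $f$ be any solution, and take $L\subset W$ from Lemma 5.2.

The map $U_L$ preserves $B$ and commutes with $A_0$. It therefore preserves the largest neutral subspace $W/L$ of $V_L$. For $x\in W/L$ we obtain $0=B(x,U_Lx)=\|x\|^2$. Hence $L=W$.

Write $U=U_W$, and let $g$ be the function induced by $f$ on $V_W$. With conjugates taken in the inner product of $V_W$,
$$g=g^*\circ U,\qquad g\circ U^2=g.$$
By Kronecker's theorem, $U$ is a limit of even powers of $U$ provided that every product of integer powers of its eigenvalues whose square is $1$ is itself $1$. This is (U3), since the eigenvalues are closed under inversion.

Lower semicontinuity now gives $g\circ U\le g$. Applying this twice yields $g\circ U=g$, and so $g=g^*$. Fenchel's inequality gives $g\ge\frac12\|\cdot\|^2$, and conjugation gives the reverse inequality. Thus $f=f_W$.

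*Necessity.* Suppose the solution is unique. By Corollary 3.3,
$$[A^k\xi,\eta]\ge0\quad\text{for all admissible points }\xi,\eta\text{ and all }k. \tag{5.1}$$

*Step 1. If $\tau=1$, then $T$ is centred.* We claim that, whenever $\xi\in P\cap H$ and $p_\xi$ is bounded below,
$$\inf_{\mathbb Z+1/2}p_\xi=\inf_{R}p_\xi. \tag{5.2}$$
By (2.4), we may assume that the left side is zero. Then $\xi$ and all the points $\exp(\theta N)\xi$ are admissible. So (5.1) gives $p_\xi(\theta-\frac12)\ge0$ for all $\theta$, proving the claim.

By Theorem 4.1, Lemma 4.2 applies. Case (a) contradicts (5.2).

In case (b), write $p=p_\xi$. If $p$ has degree two, its only minimizer is $0$, contrary to (5.2). Otherwise $p$ has degree at least four. For each $\lambda$,
$$p_{\xi+\lambda N\xi}=p-\lambda^2p'',$$
and by (5.2) this polynomial has a global minimizer $\theta_\lambda\in\mathbb Z+\frac12$. Since $p''$ is unbounded above, $|\theta_\lambda|\to\infty$ as $\lambda\to\infty$. Hence, for every large $\lambda$, the number $\lambda^2=p'(\theta_\lambda)/p'''(\theta_\lambda)$ belongs to a fixed countable set. This is impossible.

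So case (c) holds. Let $Z=G_1\cap\ker N^2$ and $\xi,\eta\in Z\cap H$. Both points become admissible after adding multiples of $e$. By (5.1), the sequence
$$[A^k\xi,\eta]=Q(\xi,\eta)+(k-\tfrac12)Q(N\xi,\eta)$$
is bounded below on $\mathbb Z$, so $Q(N\xi,\eta)=0$. The set $Z\cap H$ spans $Z$, and the $Q$-orthogonal complement of $Z$ in $G_1$ is $N^2G_1$. Thus $N\xi=N^2u$ for some $u\in G_1$. Now $A$ fixes $\xi-Nu\in H$, so $T$ is centred.

*Step 2. If $\tau\ne1$, then $T$ is centred.* Otherwise $1/\tau$ is an eigenvalue of $A_0$, and $\dim G_\tau=\dim G_{1/\tau}\ge2$. Choose $v\in G_\tau\setminus Re$ with $Nv=(\log\tau)v+\alpha e$. Changing the sign of $v$ if necessary, assume $\alpha\log\tau\ge0$.

The functionals $Q(v,\cdot)$ and $\ell$ are independent on $G_{1/\tau}$. So there is $\zeta\in G_{1/\tau}\cap H$ with $Q(v,\zeta)=0$. The point $\xi=\zeta+v\in H$ is admissible, because
$$p_\xi(\theta)=\alpha\sqrt\tau\,\theta(\tau^\theta-\tau^{-\theta})\ge0.$$
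Every $\eta\in G_{1/\tau}\cap H$ is also admissible. But $[\xi,\eta]=[v,\eta]$ is a nonconstant affine function of such $\eta$, contradicting (5.1).

From now on we work with (2.5).

*Step 3. Condition (U1) holds.* Distinct maximal neutral subspaces $W$ give solutions $f_W$ with distinct domains. So there is only one maximal neutral subspace, and the solution is $f_W$.

*Step 4. We have $\tau=1$.* By (U1), $\|A_0^k\|$ grows at most polynomially. If $\tau\ne1$, then (2.6) shows that $m$ is finite everywhere. Since $m=f_W$, we get $W=0$. But $\tau^k+\tau^{1-k}\ge1+\tau$ for all integers $k$, so for $x\ne0$,
$$m(x)\le\frac{\tau}{1+\tau}\|x\|^2<\frac{\sqrt\tau}{2}\|x\|^2=f_W(x),$$
a contradiction.

*Step 5. Condition (U2) holds.* Suppose it fails. On the generalized eigenspace of $A_0$ for $1$, define $N$, $Q$ and $p_x$ from $(B,A_0)$ as in Section 2.

There is $x$ such that $p_x$ has negative leading coefficient, a negative constant being allowed. If $N=0$, this holds because $Q=B$ is nondegenerate and not positive definite. If $N\ne0$, it follows from Lemma 2.2.

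The sequence $b_k=B(A_0^kx,x)=p_x(k-\frac12)$ is bounded above. Put $2t=\max(0,\sup_kb_k)$. By (2.6), the points $(1,x,t)$ and $(1,-x,t)$ are admissible. However,
$$[A^k(1,x,t),(1,-x,t)]=2t+b_k<0$$
for large $k$, contradicting (5.1).

*Step 6. Condition (U3) holds.* Suppose a product of eigenvalues of $U=U_W$ equals $-1$. Let $\mathcal K$ be the closure of the set of odd powers of $U$. Each member of $\mathcal K$ acts as a scalar on each complex eigenspace of $U$, and the corresponding product of these scalars is $-1$. So $I\notin\mathcal K$.

Choose $x\in W^\perp$ whose class $\bar x\in V_W$ has a nonzero component in every eigenspace. No member of $\mathcal K$ fixes $\bar x$. By compactness,
$$2t:=\max\Big(0,\ \sup_k(U^{1-2k}\bar x|\bar x)\Big)<\|\bar x\|^2.$$
By (2.6), the point $(1,x,t)$ is admissible. It lies outside $\operatorname{epi}f_W$, contradicting Corollary 3.3. □

## 6. Special Cases

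**(1) Self-adjoint operators.** *Let $E$ be a bounded invertible self-adjoint operator on a nonzero real Hilbert space, and put $d=c-w$. Then (1.1) has no solution exactly when $\tau=1$ and $\langle E^{-1}d,d\rangle<0$. It has exactly one solution if and only if $\tau=1$, $d=0$ and $E$ is positive definite.*

In particular, for positive definite $E$ the quadratic solution of [12] is the only solution precisely when $\tau=1$ and $c=w$.

To prove this, put $z=E^{-1}d$. After subtracting a linear function from $f$, the equation reads
$$f(x)=\tau\sup_y\{B(x+z,y)-f(y)\}+\beta.$$
If $\tau=1$, biconjugation gives $f(x)=f(x-z)+B(x,z)$. Hence $f(x+z)-2f(x)+f(x-z)=B(z,z)$ on $\operatorname{dom}f$, and convexity forces $B(z,z)\ge0$.

In finite dimensions, for $\tau=1$ and $\xi\in H$, we have $N\xi\in(0,-z,0)+Re$ and $p_\xi(\theta)=p_\xi(0)+\frac12B(z,z)\theta^2$. This is bounded below when $B(z,z)\ge0$. The finite-dimensional assertions now follow from (2.4), Corollary 3.3 and Theorems 4.1 and 5.1.

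In general, choose a nonzero finite-dimensional subspace $X_0$ containing $z$ on which $B$ is nondegenerate. If $E$ is not positive definite, let $X_0$ also contain a vector with $B(x,x)<0$. On the $B$-orthogonal complement, $B$ is represented by an invertible self-adjoint operator $E_1$. Every solution $f_0$ on $X_0$ gives the solution
$$f_0(x_0)+\tfrac{\sqrt\tau}{2}\langle|E_1|x_1,x_1\rangle.$$
This transfers existence and nonuniqueness. Uniqueness in the remaining case is the argument for $g=g^*$ in Theorem 5.1.

**(2) Positive definite symmetric part.** Let $E+E^T$ be positive definite, and let $i\kappa_j$ be the eigenvalues of $(E+E^T)^{-1}(E-E^T)$. Then $W=0$. In coordinates where $E+E^T=2I$, the matrix $E$ is normal, so $U_W$ has the eigenvalues $\exp(i\arctan\kappa_j)$. Hence $f=f^*\circ E$ has a unique solution exactly when no integer combination of the numbers $\arctan\kappa_j$ is an odd multiple of $\pi$.

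**(3) An equation with only nonquadratic solutions.** For $\lambda\ne0$, consider
$$f(x_1,x_2,x_3)=f^*(1-x_1,\ x_3,\ \lambda x_2).$$
Here $A_0=\operatorname{diag}(1,1/\lambda,\lambda)$. By (2.6) and the calculation in (1), for $\xi=(1,x,t)$,
$$[A^k\xi,\xi]=2t+\gamma(x_1)-\tfrac12(k-\tfrac12)^2-x_2x_3(\lambda^k+\lambda^{1-k}),$$
where $\gamma(x_1)$ does not depend on $k$. So a solution exists exactly when $\lambda>0$ and $\lambda\ne1$, although the equation in $x_1$ alone has none.

The domain of every solution lies in $\{x_2x_3<0\}$, and its projection on the $(x_2,x_3)$-plane is invariant under $\operatorname{diag}(1/\lambda,\lambda)$. An invariant affine subspace of that plane contains the origin. Thus no solution has an affine subspace as its domain.

**(4) Every finite number of solutions occurs.** Let $J$ be a Jordan block of order $k\ge1$ with eigenvalue $-2$, and let
$$E=\begin{pmatrix}0&I\\J&0\end{pmatrix},\qquad\text{so that}\qquad A_0=\begin{pmatrix}J^{-1}&0\\0&J^T\end{pmatrix}.$$
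No eigenvalue of $A_0$ is positive or of modulus one. By Lemmas 2.5 and 5.2, the solutions of $f=f^*\circ E$ are the indicator functions of the neutral subspaces $L$ with $L=L^\perp$. Each such $L$ is the product of a $J$-invariant subspace and its Euclidean orthogonal complement. So there are exactly $k+1$ solutions. The numbers $0$ and $1$ occur in (1).

**(5) The polarity equation of [17].** *For every invertible matrix $E$, the equation $C=(E^TC)^\circ$ has a solution among the closed convex subsets of $R^n$ containing $0$. The solution is unique if and only if (U1)–(U3) hold.* Here $C$ may be unbounded or have empty interior.

Let $\Gamma_2$ consist of the members of $\Gamma$ that are positively homogeneous of degree two. The correspondence $C=\{f\le\frac12\}$ identifies these sets with $\Gamma_2$, and polarity with conjugation [18, Section 15]. The equation becomes $f=f^*\circ E$. Since $f_W\in\Gamma_2$, this gives existence, the sufficiency of (U1)–(U3), and the necessity of (U1).

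If $(1,x,t)$ is admissible and $t\ge0$, then $\{(1,\lambda x,\lambda^2t):\lambda\ge0\}$ is admissible by (2.6). For this set, the function $g$ in Theorem 3.2 lies in $\Gamma_2$. The envelopes of $\Gamma_2$ form a closed convex set, and $T\Gamma_2\subset\Gamma_2$. The same proof therefore yields a solution in $\Gamma_2$ whose epigraph contains $(1,x,t)$. Steps 5 and 6 use only points with $t\ge0$, so (U2) and (U3) are necessary as well.

The existence assertion alone can also be deduced from the theorem in [10] that this space of convex sets is a Hilbert cube.

The proof of Theorem 3.2 depends on finite-dimensional compactness. Apart from (1), we make no claim about infinite-dimensional spaces.
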